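\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\z}{\bm{z}}
\newcommand{\zb}{\overline{\bm{z}}}
\newcommand{\zh}{\widehat{\bm{z}}}
\newcommand{\zo}{\bm{z}^{\circ}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{A Short Analysis of Entropy-Regularized Extragradient Methods\\
for Optimal Transport via a One-Step Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen, Huang, Chi, Poor and Chen showed that the last iterate of an
entropy-regularized extragradient method solves the $n$-dimensional optimal
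transport problem to additive accuracy $\varepsilon$ in time
$\widetilde{O}(n^2/\varepsilon)$. We give a short, self-contained proof of
their theorem for the same algorithm, parameters and number of iterations.
The hardest part of the original proof traces each overfull column backward
through many iterations. We replace it by an invariant that ties the mass of a
column to its current multiplier and is checked on a single step. The
extragradient error can then be bounded for all columns at once, with no
remainder term.
\end{abstract}

\tableofcontents

\section{Introduction}

Optimal transport compares two probability distributions by the least cost of
moving one onto the other. Given probability vectors
$\bm{r},\bm{c}\in\mathbb{R}^n$ and a cost matrix
$\bm{W}=[w_{i,j}]\in\mathbb{R}_+^{n\times n}$, the task is to
\begin{equation}\label{eq:OT}
\mathop{\text{minimize}}_{\bm{P}\in\mathbb{R}^{n\times n}}\quad
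\langle\bm{W},\bm{P}\rangle
\qquad\text{subject to}\quad
\bm{P}\ge\bm{0},\ \ \bm{P}\bm{1}=\bm{r},\ \ \bm{P}^{\top}\bm{1}=\bm{c}.
\end{equation}
For large $n$, one looks for a feasible plan whose cost is within $\varepsilon$
of the cost of an optimal plan $\bm{P}^{\star}$.

For costs in $[0,1]$, Sinkhorn iteration finds such a plan in time
$\widetilde{O}(n^2/\varepsilon^2)$ \citep{cuturi,altschuler,dvurechensky}.
The bound $\widetilde{O}(n^2/\varepsilon)$ was reached through reductions by
\citet{blanchet} and \citet{quanrud}, and through dual extrapolation by
\citet{jst}. \citet{li} matched it with a method that uses only explicit
multiplicative updates and rounds its last iterate.

Their method is much easier to state than to analyze. The learning rate of
column $j$ is tuned to its target mass $c_j$, so the usual extragradient
estimate breaks down when the column holds far more mass than this.
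\citet{li} deal with such a column by reconstructing its past. They show that
it has been overfull throughout a long window of iterations, and then that its
multiplier must have saturated within that window.

\paragraph{Main contributions.}
We prove the main theorem of \citet{li} by an argument in which every estimate
on the dynamics concerns one iteration. It rests on two observations.
\begin{itemize}
\item[1)] Let $m_j$ be the current mass of column $j$, and let
$u_j\in[-B/2,B/2]$ be half the log-odds of its multiplier, where $B$ is the
clipping parameter of the algorithm. Then
\[
u_j=B/2\qquad\text{or}\qquad m_j\,e^{-u_j/B}=O(c_j+1/n).
\]
The weight $e^{-u_j/B}$ varies only by a constant factor, but it makes this
statement inductive.
\item[2)] The analysis does not need a bound on $m_j$ itself. It needs a bound
on $m_j\tanh'(u_j)$, and the invariant gives this for \emph{every} column. Hence
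the error terms need not be split according to which columns are overfull.
\end{itemize}
Table~\ref{tab:compare} lists what these observations remove. The only general
tools we use are Pinsker's inequality, the log-sum inequality and Brouwer's
fixed point theorem.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.30\textwidth}}
\toprule
task & \citet{li} & this paper\\
\midrule
change of column masses &
bounds with additive errors, iterated backward for iterates and midpoints &
one multiplicative bound \eqref{eq:slow}\\
\addlinespace
overfull columns &
a window of past iterations, a separate initial phase, two sign cases &
one induction step (Lemma~\ref{lem:invariant})\\
\addlinespace
extragradient error &
two bilinear sums, each split over two classes of columns, with a remainder &
one termwise comparison \eqref{eq:lower}--\eqref{eq:upper}, no remainder\\
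\bottomrule
\end{tabular}
\caption{Comparison of the two proofs.\label{tab:compare}}
\end{table}

\paragraph{Notation.}
We write $\Delta_n$ for the probability simplex in $\mathbb{R}^n$,
$\mathcal{H}$ for entropy and $\KL$ for the Kullback--Leibler divergence, with
natural logarithms. Norms and inner products of matrices are entrywise, and
$(a)_+=\max\{a,0\}$. The notation $\widetilde{O}$ hides logarithmic factors.

\section{Algorithm and main results}

This section recalls Algorithm~1 of \citet{li} and states its guarantee. The
algorithm begins by dividing $\bm{W}$ and $\varepsilon$ by
$\|\bm{W}\|_{\infty}$. We therefore assume throughout that
$\|\bm{W}\|_{\infty}=1$, $0<\varepsilon<1$ and $n\ge2$. For general costs,
$\varepsilon$ is replaced by $\varepsilon/\|\bm{W}\|_{\infty}$ in the parameters
and in the iteration count.

\subsection{The entropy-regularized extragradient method}

\paragraph{Algorithmic parameters.}
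Given constants $C_1,C_2,C_3>0$, set
\begin{equation}\label{eq:parameters}
B=C_1\log\frac{n}{\varepsilon},\quad
\eta=\frac{C_2^2\varepsilon}{\sqrt{B}\log n},\quad
\alpha=\frac{C_2}{\sqrt{B}},\quad
\beta=15C_2\sqrt{B},\quad
d_j=c_j+\frac{C_3}{n}.
\end{equation}
These are the choices of \citet{li}, whose learning rates are given by
$\eta_{p,i}r_i=\alpha$ and $\eta_{\mu,j}=\beta/d_j$.

\paragraph{Update rules.}
A \emph{state} consists of vectors $\bm{p}_i\in\Delta_n$ and
$\bm{\mu}_j=[\mu_{j,+},\mu_{j,-}]\in\Delta_2$ for $1\le i,j\le n$. It determines
a matrix with row sums $\bm{r}$, its column masses, and the multipliers:
\[
\bm{P}=[r_ip_{i,j}],\qquad \bm{m}=\bm{P}^{\top}\bm{1},\qquad
y_j=\mu_{j,+}-\mu_{j,-}.
\]
These quantities carry the same bars, hats and superscripts as the state. All
$\bm{p}_i^0$ and $\bm{\mu}_j^0$ are uniform. Iteration $t$ computes a midpoint,
a main update and an adjustment:
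\begin{subequations}\label{eq:algorithm}
\begin{align}
\overline{p}_{i,j}^{\,t}&\propto(p_{i,j}^t)^{1-\eta}
 e^{-\alpha(w_{i,j}/2+y_j^t)}, &
\overline{\mu}_{j,\pm}^{\,t}&\propto(\mu_{j,\pm}^t)^{1-\eta}
 e^{\pm\beta(m_j^t-c_j)/d_j},\\
\widehat{p}_{i,j}^{\,t}&\propto(p_{i,j}^t)^{1-\eta}
 e^{-\alpha(w_{i,j}/2+\overline{y}_j^{\,t})}, &
\widehat{\mu}_{j,\pm}^{\,t}&\propto(\mu_{j,\pm}^t)^{1-\eta}
 e^{\pm\beta(\overline{m}_j^{\,t}-c_j)/d_j},\\
p_{i,j}^{t+1}&=\widehat{p}_{i,j}^{\,t}, &
\mu_{j,\pm}^{t+1}&\propto\max\big\{\widehat{\mu}_{j,\pm}^{\,t},\,
 e^{-B}\|\widehat{\bm{\mu}}_j^{\,t}\|_{\infty}\big\}.
\end{align}
\end{subequations}
Our $\bm{\mu}_j^t$ is denoted $\bm{\mu}_j^{t,\mathsf{adjust}}$ by \citet{li}.

\paragraph{Output.}
After $t_{\max}$ iterations, the rounding procedure of
\citet[Algorithm~2]{altschuler} is applied to $\bm{P}^{t_{\max}}$. As we check in
Appendix~\ref{sec:rounding}, the result $\widetilde{\bm{P}}$ is feasible for
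\eqref{eq:OT} and satisfies
\begin{equation}\label{eq:rounding}
\langle\bm{W},\widetilde{\bm{P}}\rangle\le f(\bm{P}^{t_{\max}}),
\qquad\text{where}\quad
f(\bm{P})\coloneqq\langle\bm{W},\bm{P}\rangle
+\tfrac12\|\bm{P}^{\top}\bm{1}-\bm{c}\|_1 .
\end{equation}

\subsection{Theoretical guarantees}

The following is Theorem~1 of \citet{li}, with explicit values for its
``large enough'' and ``small enough'' constants.

\begin{theorem}\label{thm:main}
Suppose that $0<C_3\le1$, $C_2^2/C_3\le1/400$ and $C_2\sqrt{C_1}\ge1/4$. For
every $0<\varepsilon<1$ and every
\[
t_{\max}\ge\frac{2}{\eta}\log\frac{n}{\varepsilon},
\]
the algorithm returns a non-negative matrix $\widetilde{\bm{P}}$ with
\[
\widetilde{\bm{P}}\bm{1}=\bm{r},\qquad
\widetilde{\bm{P}}^{\top}\bm{1}=\bm{c},\qquad
\langle\bm{W},\widetilde{\bm{P}}\rangle
\le\langle\bm{W},\bm{P}^{\star}\rangle+\varepsilon .
\]
\end{theorem}

\begin{remark}
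The hypotheses hold for the values $C_1=124$, $C_2=0.024$, $C_3=1$ given by
\citet{li}, and the factor $2$ in the iteration count is their $C_4$. Their
window argument uses the bound $4\eta B\le\alpha$ (see the footnote in their
Step~3), which asks $\varepsilon$ to be small. No such bound is needed here.
Zero entries in $\bm{r}$ and $\bm{c}$ are allowed.
\end{remark}

An iteration takes $O(n^2)$ operations, as does the rounding, and
$1/\eta=\widetilde{O}(1/\varepsilon)$. The runtime is thus
$\widetilde{O}(n^2/\varepsilon)$.

\section{Related works}

\paragraph{Entropy regularization.}
\citet{cen} proved that entropy-regularized extragradient methods for matrix
games contract the KL divergence to the regularized equilibrium. \citet{li}
adapted this to optimal transport with a weighted divergence. We keep their
divergence and this overall plan, and Step~1 below is a compact form of the
identity used in both papers. The insight that an overfull column has a
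saturated multiplier is also due to \citet{li}. Our contribution is the
invariant that yields it in one step, and the resulting uniform treatment of
the columns.

\paragraph{Extragradient methods.}
The extragradient step goes back to \citet{korpelevich}, and its Bregman
version to \citet{nemirovski}. \citet[Section~5]{cst} observed that the
inequality driving such methods need only hold along the trajectory, and
verified it for box-simplex games through multiplicative stability and local
norms. Step~3 below follows that principle.

\paragraph{Prior analyses for the optimal transport problem.}
The runtime $\widetilde{O}(n^2/\varepsilon)$ also follows from solvers for
box-simplex games \citep{sherman,jst,cst,jt}. These are different algorithms,
with a regularizer that couples the two players and with an averaged output,
so their analyses do not give Theorem~\ref{thm:main}. \citet{burns} implement
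\eqref{eq:algorithm} in linear space and take their runtime bound from
\citet{li}. They write the multiplier update with $\tanh$ and view the primal
update as averaging of logarithms, as we do. We know of no earlier proof of
Theorem~\ref{thm:main} other than the original one. The form
\eqref{eq:rounding} of the rounding bound also appears in
\citet[Proposition~3]{chin}.

\section{Analysis}

\subsection{Preliminary facts and additional notation}

The hypotheses of Theorem~\ref{thm:main} imply $C_2\le1/20$, $C_1\ge25$ and
$B\ge25\log n>16$. Consequently,
\begin{equation}\label{eq:basic}
\eta=\frac{C_2\varepsilon}{\log n}\,\alpha\le\alpha\le\frac1{80},\qquad
\lambda\coloneqq\frac{\alpha}{\beta}=\frac1{15B}\le\frac1{240},\qquad
\sum_jd_j\le2 .
\end{equation}

\paragraph{Logarithmic coordinates.}
A pair $\z=(\bm{X},\bm{u})\in\mathbb{R}^{n\times n}\times\mathbb{R}^n$
represents the state with $p_{i,j}\propto e^{x_{i,j}}$ and
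$\mu_{j,\pm}\propto e^{\pm u_j}$. Then $y_j=\tanh u_j$ and $0<m_j\le1$. Define
\[
G(\z)\coloneqq\Big(\big[-\alpha(w_{i,j}/2+y_j)\big]_{i,j},\
\big[\beta(m_j-c_j)/d_j\big]_j\Big).
\]
The iteration \eqref{eq:algorithm} is represented by $\z^0=\bm{0}$ and
\begin{equation}\label{eq:log-updates}
\zb^{\,t}=(1-\eta)\z^t+G(\z^t),\qquad
\zh^{\,t}=(1-\eta)\z^t+G(\zb^{\,t}),\qquad
\z^{t+1}=\big(\widehat{\bm{X}}^{t},\mathsf{clip}(\widehat{\bm{u}}^{\,t})\big),
\end{equation}
where $\mathsf{clip}$ projects each coordinate onto $[-B/2,B/2]$. The map
$G/\eta$ is continuous and bounded, so Brouwer's theorem provides a point $\zo$
with
\begin{equation}\label{eq:fixed}
G(\zo)=\eta\zo .
\end{equation}
This is the regularized equilibrium, but we use only \eqref{eq:fixed}.

\paragraph{A weighted KL divergence.}
Let
\[
\D(\z\parallel\z')\coloneqq\sum_ir_i\,\KL(\bm{p}_i\parallel\bm{p}_i')
+\lambda\sum_jd_j\,\KL(\bm{\mu}_j\parallel\bm{\mu}_j').
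\]
The first sum equals $\KL(\bm{P}\parallel\bm{P}')$. In logarithmic coordinates,
\begin{align}
\KL(\bm{p}_i\parallel\bm{p}_i')
&=\log\Big(\sum_jp_{i,j}e^{x'_{i,j}-x_{i,j}}\Big)
 -\sum_jp_{i,j}(x'_{i,j}-x_{i,j}),\label{eq:KL-p}\\
\KL(\bm{\mu}_j\parallel\bm{\mu}_j')
&=\log\frac{\cosh u_j'}{\cosh u_j}-y_j(u_j'-u_j)
=\int_{u_j}^{u_j'}(\tanh v-y_j)\,\mathrm{d}v.\label{eq:KL-mu}
\end{align}
Thus $\D$ is a Bregman divergence:
$\D(\z\parallel\z')=\Psi(\z')-\Psi(\z)-\langle\nabla\Psi(\z),\z'-\z\rangle$,
where
\[
\Psi(\z)=\sum_ir_i\log\sum_je^{x_{i,j}}+\lambda\sum_jd_j\log\cosh u_j,
\qquad
\nabla\Psi(\z)=\big(\bm{P},[\lambda d_jy_j]_j\big).
\]

\subsection{Proof of Theorem~\ref{thm:main}}

We claim that
\begin{equation}\label{eq:contraction}
\D(\zo\parallel\z^{t+1})\le(1-\eta)\,\D(\zo\parallel\z^t)+2\lambda e^{-B}
\qquad\text{for all }t\ge0 .
\end{equation}
We first deduce the theorem, and prove the claim in Section~\ref{sec:claim}.

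\paragraph{The last iterate is close to $\bm{P}^{\circ}$.}
The initial state is uniform, so
$\D(\zo\parallel\z^0)\le\log n+2\lambda\log2\le n/2$. Also,
$B\ge C_1\log n$ and $C_1C_2^2\ge1/16$ give
$B\eta\ge\varepsilon/(16\sqrt{B})$. Iterating \eqref{eq:contraction} yields
\[
\D(\zo\parallel\z^{t_{\max}})
\le\frac{n}{2}\,e^{-\eta t_{\max}}+\frac{2e^{-B}}{15B\eta}
\le\frac{\varepsilon^2}{2n}+\frac{3\sqrt{B}e^{-B}}{\varepsilon}
\le\frac{\varepsilon^2}{4}+\frac{\varepsilon^2}{32},
\]
where the last step uses
$\sqrt{B}e^{-B}\le e^{-B/2}\le(\varepsilon/2)^{12}$. By Pinsker's inequality,
\begin{equation}\label{eq:close}
\|\bm{P}^{t_{\max}}-\bm{P}^{\circ}\|_1
\le\sqrt{2\,\D(\zo\parallel\z^{t_{\max}})}\le3\varepsilon/4 .
\end{equation}

\paragraph{The matrix $\bm{P}^{\circ}$ is nearly optimal.}
The first block of \eqref{eq:fixed} says that $w_{i,j}/2+y_j^{\circ}$ equals
$-(\eta/\alpha)\log p_{i,j}^{\circ}$ plus a constant depending only on $i$.
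Since $\bm{P}^{\circ}$ and $\bm{P}^{\star}$ have the same row sums,
\[
\tfrac12\langle\bm{W},\bm{P}^{\circ}-\bm{P}^{\star}\rangle
+\langle\bm{y}^{\circ},\bm{m}^{\circ}-\bm{c}\rangle
=\frac{\eta}{\alpha}\sum_{i,j}(P^{\star}_{i,j}-P^{\circ}_{i,j})\log p^{\circ}_{i,j}
\le\frac{\eta}{\alpha}\sum_ir_i\mathcal{H}(\bm{p}_i^{\circ})
\le C_2\varepsilon .
\]
The second block says that $m_j^{\circ}-c_j=(\eta/\beta)d_ju_j^{\circ}$. As
$|v|-v\tanh v\le2|v|e^{-2|v|}\le1$ for all real $v$,
\[
\|\bm{m}^{\circ}-\bm{c}\|_1-\langle\bm{y}^{\circ},\bm{m}^{\circ}-\bm{c}\rangle
\le\frac{\eta}{\beta}\sum_jd_j
\le\frac{2\lambda C_2\varepsilon}{\log n}\le C_2\varepsilon .
\]
Adding these two bounds and doubling gives
\begin{equation}\label{eq:bias}
f(\bm{P}^{\circ})
\le\langle\bm{W},\bm{P}^{\circ}\rangle+2\|\bm{m}^{\circ}-\bm{c}\|_1
\le\langle\bm{W},\bm{P}^{\star}\rangle+\varepsilon/5 .
\end{equation}

\paragraph{Conclusion.}
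The entries of $\bm{E}=\bm{P}^{t_{\max}}-\bm{P}^{\circ}$ sum to zero and
$0\le w_{i,j}\le1$, so $\langle\bm{W},\bm{E}\rangle\le\frac12\|\bm{E}\|_1$.
Hence $f(\bm{P}^{t_{\max}})\le f(\bm{P}^{\circ})+\|\bm{E}\|_1$. By
\eqref{eq:rounding}, \eqref{eq:close} and \eqref{eq:bias}, the feasible plan
$\widetilde{\bm{P}}$ satisfies
\[
\langle\bm{W},\widetilde{\bm{P}}\rangle
\le\langle\bm{W},\bm{P}^{\star}\rangle+\varepsilon/5+3\varepsilon/4
\le\langle\bm{W},\bm{P}^{\star}\rangle+\varepsilon .
\]

\subsection{Proof of Claim~\eqref{eq:contraction}}\label{sec:claim}

We drop the superscript $t$, and mark quantities at time $t+1$ with a
superscript $+$.

\subsubsection{Step 1: decomposing the divergence}

Since $\lambda\beta=\alpha$, the two blocks of the following inner product
cancel:
\[
\big\langle\nabla\Psi(\zb)-\nabla\Psi(\zo),\,G(\zb)-G(\zo)\big\rangle
=(-\alpha+\lambda\beta)\,
\langle\overline{\bm{m}}-\bm{m}^{\circ},\overline{\bm{y}}-\bm{y}^{\circ}\rangle=0 .
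\]
The function $A(\cdot)=\D(\zo\parallel\cdot)-\D(\zb\parallel\cdot)$ is affine
with gradient $\nabla\Psi(\zb)-\nabla\Psi(\zo)$, so it is constant in the
direction $G(\zb)-G(\zo)$. By \eqref{eq:log-updates} and \eqref{eq:fixed},
\[
\zh=(1-\eta)\z+\eta\zo+\big(G(\zb)-G(\zo)\big).
\]
Therefore $A(\zh)=(1-\eta)A(\z)+\eta A(\zo)$. As $A(\zo)\le0$, we obtain
\begin{equation}\label{eq:decomposition}
\D(\zo\parallel\zh)\le(1-\eta)\,\D(\zo\parallel\z)
+\big[\D(\zb\parallel\zh)-(1-\eta)\,\D(\zb\parallel\z)\big].
\end{equation}
The next two steps show that the bracket is never positive.

\subsubsection{Step 2: an invariant for each column}

Put $s_j=d_j/C_3$, so that $s_j\ge d_j\ge c_j$ and $s_j\ge1/n$. We need two
facts about a single iteration.

First, masses change slowly. Every entry in the first block of $G$ lies in
$[-3\alpha/2,\alpha]$. So does every $\eta x_{i,j}$, because it starts at $0$
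and each iteration replaces it by a convex combination of itself and such an
entry. By \eqref{eq:log-updates}, the increments $\overline{x}_{i,j}-x_{i,j}$
and $x_{i,j}^+-x_{i,j}$ are differences of two numbers in this interval, and so
have absolute value at most $5\alpha/2$. After normalization, each $p_{i,j}$
changes by a factor between $e^{-5\alpha}$ and $e^{5\alpha}$. Hence
\begin{equation}\label{eq:slow}
\overline{m}_j/m_j,\ \ m_j^+/m_j\ \in\ [e^{-5\alpha},e^{5\alpha}]
\subseteq[e^{-1/16},e^{1/16}].
\end{equation}

Second, the multiplier of an overfull column rises quickly:
\begin{equation}\label{eq:fast}
m_j\ge\tfrac32s_j\ \Longrightarrow\ \overline{u}_j\ge u_j+7\alpha B,
\qquad\quad
\overline{m}_j\ge\tfrac32s_j\ \Longrightarrow\ \widehat{u}_j\ge u_j+7\alpha B .
\end{equation}
Indeed, in both cases the increment in \eqref{eq:log-updates} is at least
$\beta/2-\eta u_j\ge15\alpha B/2-\alpha B/2$.

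In an overfull column, then, $u_j/B$ grows faster than $\log m_j$ until it is
clipped. This gives the invariant.

\begin{lemma}\label{lem:invariant}
At every iteration and for every $j$, we have $u_j=B/2$ or
$m_je^{-u_j/B}\le3s_j$.
\end{lemma}

\begin{proof}
Initially $u_j=0$ and $m_j=1/n\le s_j$. Assume the statement at time $t$. If
$\overline{m}_j<\frac32s_j$, then \eqref{eq:slow} and $u_j^+\ge-B/2$ give
\[
m_j^+e^{-u_j^+/B}\le\tfrac32s_j\,e^{1/8}e^{1/2}\le3s_j .
\]
Otherwise $\widehat{u}_j\ge u_j+7\alpha B$ by \eqref{eq:fast}. If
$\widehat{u}_j\ge B/2$, then $u_j^+=B/2$. If not, then $u_j^+=\widehat{u}_j$ and
$u_j<B/2$, so \eqref{eq:slow} and the induction hypothesis give
\[
m_j^+e^{-u_j^+/B}\le e^{5\alpha-7\alpha}\,m_je^{-u_j/B}\le3s_j.\qedhere
\]
\end{proof}

Let $M_j=\max\{m_j,\overline{m}_j\}$, and let $\sigma_j$ be the maximum of
$\tanh'=1/\cosh^2$ on the smallest interval containing $u_j$, $\overline{u}_j$
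and $\widehat{u}_j$. Both numbers lie in $(0,1]$. We use the lemma only through
the bound
\begin{equation}\label{eq:curvature}
M_j\sigma_j\le6s_j\qquad\text{for every }j .
\end{equation}
This is clear if $M_j\le6s_j$. Otherwise, by \eqref{eq:slow}, both $m_j$ and
$\overline{m}_j$ exceed $6e^{-1/16}s_j>3e^{1/2}s_j$. Lemma~\ref{lem:invariant}
then forces $u_j=B/2$, and \eqref{eq:fast} gives
$\overline{u}_j,\widehat{u}_j\ge B/2$. Hence
$M_j\sigma_j\le\tanh'(B/2)\le4e^{-B}\le4/n\le4s_j$.

\subsubsection{Step 3: controlling all columns at once}

We bound both divergences in the bracket of \eqref{eq:decomposition} in terms of
\[
a_j=\frac{(\overline{m}_j-m_j)^2}{2M_j}
\qquad\text{and}\qquad
b_j=\frac{\lambda d_j(\overline{y}_j-y_j)^2}{2\sigma_j}.
\]

\paragraph{A lower bound on $\D(\zb\parallel\z)$.}
The log-sum inequality and Taylor's formula for $v\log v$, whose second
derivative is $1/v$, give
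\[
\KL(\overline{\bm{P}}\parallel\bm{P})
\ge\KL(\overline{\bm{m}}\parallel\bm{m})
=\sum_j\Big(\overline{m}_j\log\frac{\overline{m}_j}{m_j}-\overline{m}_j+m_j\Big)
\ge\sum_ja_j .
\]
The integrand in \eqref{eq:KL-mu} has the sign of the direction of integration.
Multiplying it by $\tanh'(v)/\sigma_j\le1$ therefore gives
\[
\KL(\overline{\bm{\mu}}_j\parallel\bm{\mu}_j)
\ge\frac1{\sigma_j}\int_{\overline{u}_j}^{u_j}
(\tanh v-\overline{y}_j)\tanh'(v)\,\mathrm{d}v
=\frac{(\overline{y}_j-y_j)^2}{2\sigma_j}.
\]
Together these show that
\begin{equation}\label{eq:lower}
\D(\zb\parallel\z)\ge\sum_j(a_j+b_j).
\end{equation}

\paragraph{An upper bound on $\D(\zb\parallel\zh)$.}
By \eqref{eq:log-updates},
\[
\widehat{x}_{i,j}-\overline{x}_{i,j}=h_j\coloneqq\alpha(y_j-\overline{y}_j),
\qquad
\widehat{u}_j-\overline{u}_j=\beta(\overline{m}_j-m_j)/d_j .
\]
Since $\log v\le v-1$ and $|h_j|\le1$, formulas \eqref{eq:KL-p} and
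\eqref{eq:KL-mu} give
\[
\KL(\overline{\bm{P}}\parallel\widehat{\bm{P}})
\le\sum_j\overline{m}_j(e^{h_j}-1-h_j)\le\sum_jM_jh_j^2,
\qquad
\KL(\overline{\bm{\mu}}_j\parallel\widehat{\bm{\mu}}_j)
\le\frac{\sigma_j}{2}(\widehat{u}_j-\overline{u}_j)^2 .
\]
Recalling that $\lambda=\alpha/\beta$, we find
\begin{equation}\label{eq:upper}
\D(\zb\parallel\zh)
\le\sum_j\Big(\alpha^2M_j(\overline{y}_j-y_j)^2
+\frac{\alpha\beta\sigma_j}{2d_j}(\overline{m}_j-m_j)^2\Big)
=\sum_j\frac{\alpha\beta M_j\sigma_j}{d_j}\,(2b_j+a_j).
\end{equation}

By \eqref{eq:curvature} and $\alpha\beta=15C_2^2$, each coefficient
$\alpha\beta M_j\sigma_j/d_j$ is at most $90C_2^2/C_3\le1/4$. Comparing
\eqref{eq:upper} with \eqref{eq:lower} term by term, we conclude that
\begin{equation}\label{eq:comparison}
\D(\zb\parallel\zh)\le\tfrac12\,\D(\zb\parallel\z)\le(1-\eta)\,\D(\zb\parallel\z).
\end{equation}

\subsubsection{Step 4: combining the bounds}

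From \eqref{eq:decomposition} and \eqref{eq:comparison} we have
$\D(\zo\parallel\zh)\le(1-\eta)\D(\zo\parallel\z)$. It remains to account for
the clipping. If $\widehat{u}_j>B/2$, then \eqref{eq:KL-mu} gives
\[
\KL(\bm{\mu}_j^{\circ}\parallel\bm{\mu}_j^+)
-\KL(\bm{\mu}_j^{\circ}\parallel\widehat{\bm{\mu}}_j)
=\int_{B/2}^{\widehat{u}_j}(y_j^{\circ}-\tanh v)\,\mathrm{d}v
\le\int_{B/2}^{\infty}2e^{-2v}\,\mathrm{d}v=e^{-B}.
\]
The case $\widehat{u}_j<-B/2$ is symmetric, and the other coordinates are
unchanged. Summing with the weights $\lambda d_j$ gives
$\D(\zo\parallel\z^+)\le\D(\zo\parallel\zh)+2\lambda e^{-B}$. This proves
Claim~\eqref{eq:contraction}, and with it Theorem~\ref{thm:main}.\qed

\section{Discussion}

The proof shows what each choice in \eqref{eq:parameters} is for. The ratio
$\beta/\alpha$ is of order $B$ so that $u_j/B$ outruns $\log m_j$ in
Lemma~\ref{lem:invariant}. The product $\alpha\beta$ is small so that
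\eqref{eq:upper} is dominated by \eqref{eq:lower}. These two requirements
account for the factors $\sqrt{B}$ in the learning rates. Finally, $B$ is of
order $\log(n/\varepsilon)$ so that $\tanh'(B/2)$ and the cost of clipping are
negligible.

The experiments of \citet{li} and \citet{burns} favor $\eta=0$, a constant $B$
and larger steps. Theorem~\ref{thm:main} does not cover that regime, and it
would be interesting to know whether a similar invariant leads to a
last-iterate guarantee there.

\appendix

\section{Rounding to a transportation plan}\label{sec:rounding}

We verify \eqref{eq:rounding} for $\bm{P}=\bm{P}^{t_{\max}}$. The procedure of
\citet[Algorithm~2]{altschuler} first scales down the rows whose sums are too
large, which does nothing here because $\bm{P}\bm{1}=\bm{r}$. It next multiplies
column $j$ by $\min\{c_j/m_j,1\}$. This produces a matrix $\bm{F}$ with
$\bm{0}\le\bm{F}\le\bm{P}$ and removes the total mass
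\[
\delta=\sum_j(m_j-c_j)_+=\tfrac12\|\bm{m}-\bm{c}\|_1 .
\]
The deficits $\bm{e}_{\mathrm{r}}=\bm{r}-\bm{F}\bm{1}$ and
$\bm{e}_{\mathrm{c}}=\bm{c}-\bm{F}^{\top}\bm{1}$ are non-negative, and each sums
to $\delta$. The output is
$\widetilde{\bm{P}}=\bm{F}+\bm{e}_{\mathrm{r}}\bm{e}_{\mathrm{c}}^{\top}/\delta$,
or $\bm{F}$ if $\delta=0$. It is non-negative with marginals $\bm{r}$ and
$\bm{c}$. The added matrix has mass $\delta$ and the costs lie in $[0,1]$, so
$\langle\bm{W},\widetilde{\bm{P}}\rangle
\le\langle\bm{W},\bm{P}\rangle+\delta=f(\bm{P})$.

\begin{thebibliography}{}

\bibitem[Altschuler et~al., 2017]{altschuler}
Altschuler, J., Niles-Weed, J., and Rigollet, P. (2017).
\newblock Near-linear time approximation algorithms for optimal transport via
Sinkhorn iteration.
\newblock {\em Advances in Neural Information Processing Systems}, 30.

\bibitem[Blanchet et~al., 2018]{blanchet}
Blanchet, J., Jambulapati, A., Kent, C., and Sidford, A. (2018).
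\newblock Towards optimal running times for optimal transport.
\newblock {\em arXiv:1810.07717}.

\bibitem[Burns and Liang, 2026]{burns}
Burns, M.~X. and Liang, J. (2026).
\newblock Log-averaged mirror prox for fast, large-scale optimal transport in
linear space.
\newblock {\em arXiv:2511.11359}, revision of November 2026.

\bibitem[Cen et~al., 2021]{cen}
Cen, S., Wei, Y., and Chi, Y. (2021).
\newblock Fast policy extragradient methods for competitive games with entropy
regularization.
\newblock {\em Advances in Neural Information Processing Systems},
34:27952--27964.

\bibitem[Chin and Schiffer, 2026]{chin}
Chin, S.~J.~K. and Schiffer, M. (2026).
\newblock Annealed Sinkhorn with momentum: Certified unregularized optimal
transport in linear memory.
\newblock {\em arXiv:2609.33814}.

\bibitem[Cohen et~al., 2020]{cst}
Cohen, M.~B., Sidford, A., and Tian, K. (2020).
\newblock Relative Lipschitzness in extragradient methods and a direct recipe
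for acceleration.
\newblock {\em arXiv:2011.06572}.

\bibitem[Cuturi, 2013]{cuturi}
Cuturi, M. (2013).
\newblock Sinkhorn distances: Lightspeed computation of optimal transport.
\newblock {\em Advances in Neural Information Processing Systems}, 26.

\bibitem[Dvurechensky et~al., 2018]{dvurechensky}
Dvurechensky, P., Gasnikov, A., and Kroshnin, A. (2018).
\newblock Computational optimal transport: Complexity by accelerated gradient
descent is better than by Sinkhorn's algorithm.
\newblock In {\em International Conference on Machine Learning}, pages
1367--1376.

\bibitem[Jambulapati et~al., 2019]{jst}
Jambulapati, A., Sidford, A., and Tian, K. (2019).
\newblock A direct $\widetilde{O}(1/\epsilon)$ iteration parallel algorithm for
optimal transport.
\newblock {\em Advances in Neural Information Processing Systems}, 32.

\bibitem[Jambulapati and Tian, 2023]{jt}
Jambulapati, A. and Tian, K. (2023).
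\newblock Revisiting area convexity: Faster box-simplex games and
spectrahedral generalizations.
\newblock {\em arXiv:2303.15627}.

\bibitem[Korpelevich, 1976]{korpelevich}
Korpelevich, G.~M. (1976).
\newblock The extragradient method for finding saddle points and other problems.
\newblock {\em Matecon}, 12:747--756.

\bibitem[Li et~al., 2025]{li}
Li, G., Chen, Y., Huang, Y., Chi, Y., Poor, H.~V., and Chen, Y. (2025).
\newblock Fast computation of optimal transport via entropy-regularized
extragradient methods.
\newblock {\em SIAM Journal on Optimization}, 35:1330--1363.
\newblock Numbering and comparisons refer to arXiv:2301.13006, revision of June
2024.

\bibitem[Nemirovski, 2004]{nemirovski}
Nemirovski, A. (2004).
\newblock Prox-method with rate of convergence $O(1/t)$ for variational
inequalities with Lipschitz continuous monotone operators and smooth
convex-concave saddle point problems.
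\newblock {\em SIAM Journal on Optimization}, 15(1):229--251.

\bibitem[Quanrud, 2018]{quanrud}
Quanrud, K. (2018).
\newblock Approximating optimal transport with linear programs.
\newblock {\em arXiv:1810.05957}.

\bibitem[Sherman, 2017]{sherman}
Sherman, J. (2017).
\newblock Area-convexity, $\ell_{\infty}$ regularization, and undirected
multicommodity flow.
\newblock In {\em ACM Symposium on Theory of Computing}, pages 452--460.

\end{thebibliography}

\end{document}
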